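# ON THE COMPUTATIONAL DIFFICULTY OF THE TASK PERFORMED BY THE EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

The EM algorithm approaches stationary points of the likelihood, and it converges to the maximum likelihood estimate when there is only one. We ask whether any method can do this in polynomial time for the multivariate normal model with missing values. The number of variables is unrestricted, the data are rational, and an answer is accepted if it is within total variation distance 1/4 of its target. Four worst-case results are obtained: (i) finding any stationary point is CLS-hard; (ii) even when there is exactly one stationary point, finding it is as hard as finding the end of a single path described by circuits, which is intractable under known cryptographic assumptions; (iii) finding a limit point of EM from a given starting value is PSPACE-hard; (iv) finding a global maximum is NP-hard. The data sets constructed satisfy the regularity conditions of Wu (1983), but their likelihoods are extremely flat in some directions.

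*Key words and phrases.* EM algorithm, missing data, multivariate normal distribution, unimodal likelihood, computational complexity.

**1. Introduction.** Wu (1983) determined what the EM algorithm of Dempster, Laird and Rubin (1977) finds. Suppose that the upper level sets of the log-likelihood $L$ are compact and interior to the parameter space, and that the E-step function $Q(\phi'\mid\phi)$ is continuously differentiable. Then every limit point of an EM sequence is stationary (his Theorem 2). If there is only one stationary point, every EM sequence converges to the maximum likelihood estimate (his Corollary 1). With the bivariate normal example of Murray (1977) he showed that a saddle point can be the limit, and he advised the use of several starting values.

These results suggest that multimodality is the essential obstacle, and that slow convergence can be left to a suitable acceleration. We show that this is not so in the worst case, already for the model of Murray's example in higher dimension. Finding an arbitrary stationary point is as hard as every problem in CLS, the class of Daskalakis and Papadimitriou (2011) that captures gradient descent over bounded domains. The problem also remains hard, under a cryptographic assumption, when Wu's Corollary 1 applies. Since these statements concern all algorithms, they cover every polynomial-time combination of EM, acceleration and restarts.

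The model is among the oldest applications of EM (Orchard and Woodbury, 1972). Its likelihood equations have an explicit solution for nested patterns of missing values (Anderson, 1957), and nine complex solutions for generic bivariate data (Hoşten and Sullivant, 2007). NP-hardness of global maximization is known for normal mixtures (Tosh and Dasgupta, 2018), but that does not bear on the stationary points which EM is guaranteed to find. Hardness of stationarity is known for functions given by circuits (Fearnley et al., 2022), for quintic polynomials under constraints (Babichenko and Rubinstein, 2021), and for quadratic programs (Fearnley et al., 2024). In those problems the objective is chosen freely and inequality constraints are available. Here only the data can be chosen, and stationary points must be controlled on the whole open parameter space.

Formally, the rows of a data matrix are modelled as independent $N(\mu,\Sigma)$ vectors, with $\phi=(\mu,\Sigma)$ and $\Sigma$ positive definite. In each row a set $A$ of coordinates is observed. In our data sets every pattern $A$ that occurs has the same number $N$ of rows, with mean zero and second moment matrix $S_A$. Writing $\ell(\Sigma;S)=\log\det\Sigma+\operatorname{tr}\Sigma^{-1}S$, we have, up to a constant,

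$$
J(\phi)=-\frac2N L(\phi)=\sum_A\{\ell(\Sigma_A;S_A)+\mu_A^T\Sigma_A^{-1}\mu_A\}. \tag{1}
$$

A data set is *regular* if every set $\{L\ge c\}$ is compact. Wu's conditions then hold. To *find* a point $\phi$ means to produce a normal law with rational parameters within total variation distance 1/4 of the law given by $\phi$. The data matrix is listed row by row, with entries in binary.

Sections 2.1 and 2.2 show that quartic polynomials, and then functions computed by circuits, can be reproduced by (1). Section 2.3 draws the main conclusions. A reader who wants only the results and their limits will find them in Section 3.

**2. Can any algorithm do the job?** Call a positive number *moderate* if its logarithm is bounded in absolute value by a polynomial in the input length. The letter $C$, and the constants in $O(\cdot)$, denote computable moderate bounds. They may depend on objects already constructed, but not on the parameter being chosen. Only a fixed number of parameters are chosen in succession, so "sufficiently small" and "sufficiently large" can always be achieved with polynomially many digits.

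2.1 *Quartic polynomials as likelihoods.* The variables will be a scalar $X$ and two vectors $Y,Z$ of length $m$. The polynomial appears as a function of the regression coefficients of $Y$ on $X$. The vector $Z$ is a near copy of $Y$ and serves to magnify these coefficients.

THEOREM 1. *Let $P(u)=\sum_{i=1}^m u_i^4$ plus a rational polynomial of degree at most two. Let $\varepsilon>0$ and $u^0\in R^m$ be rational. In polynomial time one can construct a regular data set on $(X,Y,Z)$, a starting value $\phi_0$, and a continuous map $\phi\mapsto u(\phi)$ with $u(\phi_0)=u^0$, having the following properties.*

(a) *At every stationary point $\phi$ of $L$, $|\nabla P(u)|\le\varepsilon$. If also $\nabla^2P(u)\succeq\varepsilon I$, then $\phi$ is a nondegenerate local maximum.*

(b) *If $\phi$ is stationary and $|u_i|\ge\varepsilon$, then $\operatorname{Cov}(X,Y_i-Z_i)$ has the sign of $u_i$ under every normal law within total variation distance 1/4 of $\phi$.*

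(c) *At every global maximum of $L$, $P(u)\le\min P+\varepsilon$.*

(d) *On the connected component of $\phi_0$ in $\{L\ge L(\phi_0)\}$, $P(u)\le P(u^0)+\varepsilon$.*

PROOF. *The data.* After rescaling $P$ and $\varepsilon$ and dropping a constant, write

$$
P(u)=\tfrac3{16}\sum u_i^4+\tfrac12u^TBu+\tfrac12\sum q_iu_i^2+c^Tu,
$$

where $B$ is symmetric with zero diagonal. For a small rational $\rho>0$ put

$$
R=I-\rho B,\quad R'=R+\rho^6I,\quad b=-\rho^3c,\quad s_i=\tfrac43(\rho^3-\rho^4q_i),\quad t_i=1+s_i.
$$

We use the following patterns and second moments.

| Observed | Second moments |
|---|---|
| $X,Y$ | $S_{XX}=\rho^3,\ \ S_{YX}=\rho^3b,\ \ S_{YY}=R+\rho^3bb^T$ |
| $X,Z$ | $S_{XX}=3-\rho^3,\ \ S_{ZX}=0,\ \ S_{ZZ}=R'$ |
| $X,Y,Z$ | $X=0,\ \ S_{YY}=S_{YZ}=R,\ \ S_{ZZ}=R'$ |
| $Y_i$ alone, $1\le i\le m$ | $t_i$ |

These moments are attained exactly by a data matrix of polynomial size. Symmetric Gaussian elimination writes each $S_A$ as a positive rational combination of matrices $zz^T$ with $z$ rational. A positive rational $a/a'=aa'/a'^2$ is a sum of polynomially many rational squares, by the binary expansion of $aa'$. Hence, padding with zeros, $S_A=\sum_{j\le k^2}z_jz_j^T$ with the same $k$ for all patterns. Take the $N=2k^2$ rows $\pm kz_j$.

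Let $\sigma=\operatorname{Var}X$, and let $\beta,\beta'$ be the regression coefficients of $Y,Z$ on $X$. Let $W$ be the conditional covariance matrix of $(Y,\rho^{-3}(Z-Y))$ given $X$. These are global coordinates for $\Sigma$. The conditional covariance matrices $\Gamma,\Gamma'$ of $Y,Z$ are linear in $W$, and equal $R,R'$ at $W_*=\operatorname{diag}(R,I)$. Put $\omega_i=\Gamma_{ii}+\sigma\beta_i^2$. At $\mu=0$, and up to a constant,

$$
\begin{aligned}
J={}&3\ell(\sigma;1)+\ell(W;W_*)+\ell(\Gamma;R)+\ell(\Gamma';R')+\sum_i\ell(\omega_i;t_i)\\
&+\rho^3(\beta-b)^T\Gamma^{-1}(\beta-b)+(3-\rho^3)\beta'^T\Gamma'^{-1}\beta'.
\end{aligned}\tag{2}
$$

Every term is bounded below. An upper bound on $J$ therefore confines first $\sigma,W$, and then $\beta,\beta',\mu$, to compact sets. So the data set is regular.

The parameters $\mu$ and $\beta'$ enter through terms that are nonnegative and vanish at zero. At a stationary point (1) gives $\mu=0$, and then (2) gives $\beta'=0$. Their blocks of the Hessian are then positive definite and uncoupled from the rest. We set $\mu=0$, $\beta'=0$ until the proof of (d), and define $u(\phi)=\beta/\rho^2$.

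*Location of the stationary points.* Put $d_i=(\omega_i-t_i)/\omega_i^2$ and $e_i=1-t_i/\omega_i$. Differentiate (2) in the direction $\dot W=W-W_*$, $\dot\beta=\beta/2$, $\dot\sigma=0$.

The derivative of $\ell(\Sigma;S)$ in the direction $\Sigma-S$ is the squared Frobenius norm of $\Sigma^{-1/2}(\Sigma-S)\Sigma^{-1/2}$. Since $\dot\omega_i=\omega_i-1$, the $i$th univariate term contributes $e_i^2+d_is_i$. With $y=\Gamma^{-1}(\beta-b)$, the quadratic term contributes

$$
\rho^3(y^Tb+y^TRy)\ge-\tfrac14\rho^3b^TR^{-1}b.
$$

Since $d_i=e_i(1-e_i)/t_i$, every stationary point satisfies

$$
\|W^{-1/2}(W-W_*)W^{-1/2}\|^2+\sum e_i^2\le C\rho^3\sum(|e_i|+e_i^2)+C\rho^9.
$$

Thus $W-W_*$, $e_i$, $d_i$ and $\sigma\beta_i^2=\omega_i-\Gamma_{ii}$ are all $O(\rho^3)$. The equation for $\sigma$ reads

$$
3(\sigma-1)/\sigma=-\sum d_i\sigma\beta_i^2. \tag{3}
$$

Hence $\sigma=1+O(\rho^6)$, and $|\beta|^2\le C_1\rho^3$ for a moderate $C_1$.

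*Elimination of $\nu=(\sigma,W)$.* At $\rho=0$, $\beta=0$, $\nu=(1,I)$, the Hessian $H_0$ of (2) in $\nu$ is positive definite. For $|\beta|^2\le C_1\rho^3$, the gradient in $\nu$ at $\nu_*=(1,W_*)$ is $O(\rho^3)$. On a ball about $\nu_*$ of radius $1/C$, therefore, $J$ is strongly convex in $\nu$ and $\nu\mapsto\nu-H_0^{-1}\nabla_\nu J$ is a contraction. Its fixed point is $\nu(\beta)=\nu_*+O(\rho^3)$. The contraction, and the estimates below, are equally valid for complex $\beta$, and $\nu(\beta)$ is holomorphic.

Let $D=\Gamma-R$ at $\nu(\beta)$. The $YY$ block of the equation for $W$ is

$$
3R^{-1}DR^{-1}+\operatorname{diag}(d)=O(\rho^6).
$$

Because $R$ has unit diagonal,

$$
D_{ii}=-\tfrac13\sum_kR_{ik}^2d_k+O(\rho^6)=-\tfrac13d_i+O(\rho^5).
$$

By (3) and the definition of $d_i$, we also have $d_i=D_{ii}+\beta_i^2-s_i+O(\rho^6)$. Consequently

$$
d_i=\tfrac34(\beta_i^2-s_i)+O(\rho^5).
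$$

Let $j(\beta)=J(\beta,\nu(\beta))$. Since $\Gamma^{-1}=I+\rho B+O(\rho^2)$, substitution of $\beta=\rho^2u$ gives

$$
\tfrac12\nabla j=\rho^3\Gamma^{-1}(\beta-b)+\sigma\operatorname{diag}(d)\beta
=\rho^6\{\nabla P(u)+O(\rho(1+|u|))\}. \tag{4}
$$

The two terms of order $\rho^5$ cancel by the choice of $s_i$.

By (4), all stationary points have $|u|<R_0$, with $R_0$ independent of $\rho$. Enlarge $R_0$ so that $P>P(u^0)+1$ for $|u|\ge R_0$. Integration of (4) and Cauchy's estimate give

$$
\frac{j(\rho^2u)-j(0)}{2\rho^8}=P(u)+O(\rho)\quad\text{in }C^2\text{ on }|u|\le R_0. \tag{5}
$$

*Conclusion.* Every stationary point has $\nu=\nu(\beta)$, and $\nabla^2j$ is the Schur complement of the positive definite block $\nabla^2_\nu J$. So (5) proves (a) and (c).

At a stationary point, $Y_i-Z_i$ has regression coefficient $\rho^2u_i$ on $X$ and conditional standard deviation $\rho^3(1+O(\rho^3))$. Suppose $u_i\ge\varepsilon$. For small $\rho$, the quadrant probabilities of $(X,Y_i-Z_i)$ satisfy $p_{++},p_{--}\ge0.49$. Under a law within distance 1/4 they satisfy $p_{++},p_{--}\ge0.24$ and $p_{+-}+p_{-+}\le0.27$. Hence $p_{++}p_{--}>p_{+-}p_{-+}$, which for a bivariate normal law requires positive covariance. The case $u_i\le-\varepsilon$ is symmetric. This proves (b).

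For (d), take $\phi_0$ with $\mu=0$, $\beta'=0$, $\beta=\rho^2u^0$, and $\nu$ rational and within $\rho^5$ of $\nu(\beta)$. It can be computed by the contraction, and $J(\phi_0)=j(\rho^2u^0)+O(\rho^{10})$. Consider the region where $|u|\le R_0$, $\nu$ is in the ball above, and $\mu,\beta'$ are arbitrary. There

$$
J\ge j(\beta)+|\nu-\nu(\beta)|^2/C.
$$

By (5), $J>J(\phi_0)$ on the boundary of this region. The component of $\phi_0$ thus lies inside it, and (5) gives (d). □

COROLLARY 1. *Finding a global maximum of $L$ for regular data sets is NP-hard.*

PROOF. Given positive integers $a_i$, it is NP-hard to decide whether $\sum\pm a_i=0$ for some choice of signs. Apply Theorem 1 to $P=\sum(u_i^2-1)^2+(\sum a_iu_i)^2$ with $\sqrt\varepsilon\,(1+\sum a_i)<1$. If such signs exist, a global maximum has $P(u)\le\varepsilon$. Then $|u_i-\operatorname{sign}u_i|\le\sqrt\varepsilon$, and the integer $\sum a_i\operatorname{sign}u_i$ must be zero. By (b) these signs can be read from the answer and checked. □

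2.2 *Functions computed by circuits.* A *circuit* will mean a straight-line program with rational constants and the operations $+$, $\times$ and $s\mapsto s_+^8$, where $s_+=\max(s,0)$. A bound for all its intermediate values on the box $[-2,2]^k$ is included, in binary, in its description.

THEOREM 2. *Let $g$ be computed by a circuit on $[-2,2]^k$, and suppose that*

$$
\operatorname{sign}(x_i)\,\partial_ig(x)\ge1\quad\text{whenever }|x_i|\ge\tfrac12. \tag{6}
$$

*Let $\varepsilon\in(0,\frac12)$ and $x^0\in[-\frac12,\frac12]^k$ be rational. In polynomial time one can construct a regular data set, a starting value $\phi_0$, and a continuous map $\phi\mapsto x(\phi)$, having the following properties.*

(a) *At every stationary point $\phi$ of $L$, $x(\phi)$ lies in the box and $|\nabla g(x(\phi))|\le\varepsilon$. Finding $\phi$ reveals the signs of all coordinates with $|x_i(\phi)|\ge\varepsilon$.*

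(b) *If $\nabla^2g\succeq\varepsilon I$ wherever $|\nabla g|\le\varepsilon$, then $L$ has exactly one stationary point, a nondegenerate maximum.*

(c) *For every limit point $\phi$ of the EM sequence started at $\phi_0$, $x(\phi)$ lies in the connected component of $x^0$ in $\{g\le g(x^0)+\varepsilon\}$.*

The main difficulty is to avoid new stationary points far from the box. For this we use a barrier built from quartic terms. Define

$$
V_0(y)=y^4,\qquad V_h(y)=\min_w\{(w-y^2)^2+V_{h-1}(w)\}. \tag{7}
$$

LEMMA 1. *Each $V_h$ is smooth, even and convex, and $0\le V_h(y)\le y^{2^{h+2}}$. The minimizer in (7) lies in $[0,y^2]$. For $y\ge2$ we have $V_h(y)\ge2y$ and $V_h'(y)\ge2y^3$. For $|y|\le\frac12$ we have $|V_h'(y)|\le4(3/4)^{2^{h+2}}$.*

PROOF. Use induction on $h$. The minimization in (7) is strongly convex and has its solution in $[0,y^2]$. Its value is a smooth, convex, nondecreasing function of $y^2$. Taking $w=y^2$ gives the upper bound.

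We have $V_h'(y)=4y(y^2-w)$ and $2(y^2-w)=V_{h-1}'(w)$. Let $y\ge2$. If $w<2$, then $w\le y^2/2$. If $w\ge2$, then $y^2-w\ge w^3\ge w$, and again $w\le y^2/2$. Hence $V_h'(y)\ge2y^3$.

Also $V_h(2)\ge\min\{4,V_{h-1}(2)\}=4$, so convexity gives $V_h(y)\ge2y$ for $y\ge2$. Finally $V_h'(\frac12)\le4V_h(\frac34)$ by convexity. □

PROOF OF THEOREM 2. We pass from $g$ to a polynomial $P$ through a chain of functions, each of which retains the variables of the preceding one, possibly rescaled. Write $(F,\eta')\to(f,\eta)$ if the following holds. At each point where $|\nabla F|\le\eta'$, the retained variables satisfy $|\nabla f|\le\eta$, and $\nabla^2f\succeq\eta I$ there implies $\nabla^2F\succeq\eta'I$. This relation is transitive. All tolerances below are moderate.

*Step 1: a polynomial circuit.* Let $\psi$ be the $5l$th iterate of $s\mapsto(3s-s^3)/2$ on $[-1,1]$. Then $|\psi|\le1$, and its first two derivatives are $O(3^{5l})$. We approximate $s_+^8$ by $s^8(1+\psi(s))/2$.

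For $|s|\le(8/11)^{4l}$ the error in $C^2$ is $O((8/11)^{24l}3^{5l})=O(8^{-l})$. For larger $|s|$, the first $4l$ iterations bring the modulus to at least $\frac12$, since each multiplies a modulus below $\frac12$ by at least $11/8$. Each remaining iteration at least squares the quantity $\frac32(1-|s|)\le\frac34$. The error and its first two derivatives are then doubly exponentially small in $l$.

After rescaling, make this replacement at every gate $s_+^8$. By the chain rule, errors in $C^2$ are amplified through the circuit by at most a moderate factor. For polynomially large $l$ we obtain a polynomial $G$ within $\varepsilon/10$ of $g$ in $C^2$, with moderate intermediate values. Thus $(G,\varepsilon/2)\to(g,\varepsilon)$, and (6) holds for $G$ with $\frac12$ in place of 1.

Using $4ab=(a+b)^2-(a-b)^2$ and rescaling, write the circuit for $G$ as

$$
z_j=\lambda_j(x,z_1,\dots,z_{j-1})^2\quad(1\le j\le n),\qquad G(x)=\lambda_0(x,z),
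$$

with affine $\lambda_j$ and with $0\le z_j\le\frac14$ on the box.

*Step 2: penalties for the gates.* Treat $x,z$ as free real variables. Put $r_j=z_j-\lambda_j^2$ and

$$
F(x,z)=\lambda_0(x,z)+\sum_jM^{n+1-j}r_j^2+K\sum_yV_h(y), \tag{8}
$$

where $y$ runs over all coordinates of $(x,z)$. Choose $M$ large, then $K$ large, both fourth powers of integers. Then choose $h$ so that $KV_h$ and $K|V_h'|$ are at most $1/M$ on $[-\frac12,\frac12]$. By Lemma 1 a logarithmic $h$ suffices.

Suppose $|\nabla F|\le\eta_1\le1$. If the coordinate $y$ of largest modulus had $|y|\ge2$, its barrier derivative would be at least $2K|y|^3$ in modulus. The other terms of $\partial_yF$ are at most $CM^n|y|^3$. So all coordinates lie in $(-2,2)$, and

$$
|2M^{n+1-j}r_j+KV_h'(z_j)|\le CM^{n-j}. \tag{9}
$$

We claim that $|z_j|\le\frac12$ and $|r_j|\le C/M$ for all $j$. If this holds for smaller indices, then $\lambda_j^2\le\frac38$ for large $M$. Were $|z_j|>\frac12$, both terms on the left of (9) would have the sign of $z_j$, with $|r_j|\ge\frac18$. That is impossible for large $M$. Hence $|z_j|\le\frac12$, and (9) bounds $r_j$.

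Now use $(x,r)$ as coordinates. This triangular change of variables and its inverse have moderate derivatives up to order three in the region concerned, independently of $M$ and $K$. In these coordinates $\lambda_0$ equals $G(x)$ at $r=0$, and

$$
\partial_{x_i}F=\partial_iG(x)+KV_h'(x_i)+O(1/M).
$$

For small $\eta_1$, (6) forces $|x_i|<\frac12$. It follows that $|\nabla G(x)|\le\varepsilon/2$.

Since $V_h$ is convex, the Hessian of $F$ in these coordinates dominates a matrix of the form

$$
\begin{pmatrix}\nabla^2G(x)+O(1/M)&O(1)\\ O(1)&2MI+O(1)\end{pmatrix}. \tag{10}
$$

If $\nabla^2G(x)\succeq\varepsilon I/2$, this is at least $\varepsilon I/4$ for large $M$. Returning to $(x,z)$ changes the Hessian by a congruence of moderate condition number and a term $O(\eta_1)$. Hence $(F,\eta_1)\to(G,\varepsilon/2)$ for small $\eta_1$.

*Step 3: a quartic polynomial.* In (8) replace each $V_h(y)$ by

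$$
\sum_{a=1}^h(w_a-w_{a-1}^2)^2+w_h^4,\qquad w_0=y, \tag{11}
$$

with new variables $w_1,\dots,w_h$. Call the result $\Phi$. Its minimum over the new variables is $F$. Its quartic part is a sum of fourth powers of rational linear forms, including $K^{1/4}$ times each variable. The radial derivative therefore shows that all points with $|\nabla\Phi|\le1$ lie in a ball of moderate radius.

Suppose $|\nabla\Phi|\le\eta_2$. Let $\delta_a$ be the distance from $w_a$ to the minimizer of $(w-w_{a-1}^2)^2+V_{h-a}(w)$. This function has second derivative at least 2. The equation for $w_a$ and the formula for $V'_{h-a}$ give

$$
\delta_h\le\eta_2,\qquad \delta_a\le\eta_2+2|w_a|\delta_{a+1}\quad(a<h).
$$

The minimizer is a 1-Lipschitz function of $w_{a-1}^2$. So the point is within $O(\eta_2)$ of the one at which every chain (11) is exactly minimized, for the same $(x,z)$.

At the latter point $\nabla_{x,z}\Phi=\nabla F$ and $w_a\le w_{a-1}^2$. The Hessian of (11) in the new variables thus dominates the form $2\sum(\dot w_a-2w_{a-1}\dot w_{a-1})^2$, with $\dot w_0=0$. This triangular form has a moderate least eigenvalue. The Schur complement of the block of new variables in $\nabla^2\Phi$ is $\nabla^2F$. Hence $(\Phi,\eta_2)\to(F,\eta_1)$ for small $\eta_2$.

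*Step 4: separate fourth powers.* Let $y$ now denote the vector of all variables of $\Phi$. By polarization, the cubic part of $\Phi$ is a sum of polynomially many terms $c_km_k(y)^3$, with $m_k$ linear. For a small rational $a>0$,

$$
\Big(am_k+\frac{c_k}{4a^3}\Big)^4=a^4m_k^4+c_km_k^3+\text{terms of degree at most two}.
$$

Therefore

$$
\Phi_a:=\Phi+a^4\sum m_k^4=\sum_k\alpha_k(y)^4+q(y),
$$

where the $\alpha_k$ are affine and $q$ is quadratic. The points with $|\nabla\Phi_a|\le1$ are bounded independently of $a$, because the added form has nonnegative radial derivative. So $(\Phi_a,\eta_2/2)\to(\Phi,\eta_2)$ for small $a$.

List the forms $\alpha_k=K^{1/4}y_k$ first. Introduce coordinates $u_k=\alpha_k(y)+r_k$, where $r_k=0$ for these first indices and $r_k$ is a new variable for the others. Then

$$
P(u)=\sum u_k^4+q(y)+\Lambda|r|^2
$$

has the form required in Theorem 1. The radial derivative in $(y,r)$ bounds the points with $|\nabla P|\le1$ independently of $\Lambda$. At these points the equation for $r$ gives $r=O(1/\Lambda)$. Thus $\nabla_yP=\nabla\Phi_a+O(1/\Lambda)$, and the Hessian has the form (10) with $\Phi_a,\Lambda$ in place of $G,M$. For large $\Lambda$ and small $\eta_3$ we get $(P,\eta_3)\to(\Phi_a,\eta_2/2)$, and hence $(P,\eta_3)\to(g,\varepsilon)$.

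*Step 5: conclusion.* Define $u^0$ by evaluating the circuit for $G$ at $x^0$ to sufficiently many digits, and then taking $w_a=w_{a-1}^2$ and $r=0$ in Steps 3 and 4. Apply Theorem 1 with tolerance $\min(\eta_3,\varepsilon/10)$. Each $x_i$ is a coordinate of $u$ divided by $K^{1/4}$, so (a) follows.

Under the hypothesis of (b), every stationary point of $L$ is a nondegenerate local maximum. Since the upper level sets are compact, every trajectory of gradient ascent converges to one of them. Their basins are disjoint open sets covering a connected space, so there is only one.

For (c), our choices can be made so that $P(u^0)\le G(x^0)+\varepsilon/10$. Suppose $P(u)\le P(u^0)+\varepsilon/10$. Then $u$ is bounded independently of $\Lambda$, and the residuals of Step 4 are $O(\Lambda^{-1/2})$. Hence

$$
F\le\Phi_a\le P(u)+\varepsilon/10.
$$

The bound $V_h(y)\ge2|y|$ for $|y|\ge2$ now puts all coordinates of $(x,z)$ in $(-2,2)$. The residuals in (8) are then $O(M^{-1/2})$, so $G(x)\le F+\varepsilon/10$. Altogether $g(x)\le g(x^0)+\varepsilon$. By Theorem 1(d), the component of $\phi_0$ in $\{L\ge L(\phi_0)\}$ is therefore mapped into the component named in (c).

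EM never leaves the former component. Indeed, $Q(\cdot\mid\phi_p)$ is concave in the natural parameters of the normal family. Along the segment from $\phi_p$ to $\phi_{p+1}$ in those parameters, the EM inequality gives

$$
L(\phi)-L(\phi_p)\ge Q(\phi\mid\phi_p)-Q(\phi_p\mid\phi_p)\ge0.
$$

The component is closed, so it contains all limit points. □

Geometrically decreasing penalties for the gates of a circuit, as in (8), are used by Fearnley et al. (2024). Their variables are confined by inequality constraints. Here Lemma 1 takes the place of the constraints, and the control of second derivatives is what preserves uniqueness.

2.3 *Stationary points, unimodal likelihoods and the limit of* EM. We use the following problem, known as End of Potential Line. Boolean circuits describe a directed graph whose vertices belong to $\{-1,1\}^n$. They recognize the vertices, and return the predecessor and successor of a vertex, when these exist, and its nonnegative integer *level*. The level increases along each edge, so the graph is a disjoint union of paths. The first vertex $v_0$ of one path is given. A *solution* is the last vertex of any path, or the first vertex of another path. Three facts are needed.

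(E1) Finding a solution is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2022; Göös et al., 2022).

(E2) Suppose the graph is promised to be a single path. No polynomial-time algorithm finds its end, provided that subexponentially secure indistinguishability obfuscation and injective one-way functions exist (Bitansky, Paneth and Rosen, 2015; Hubáček and Yogev, 2020). Without any assumption, the linear complementarity problem for P-matrices reduces to this case (Fearnley et al., 2020).

(E3) Finding the last vertex of the path through $v_0$ is PSPACE-hard. Papadimitriou (1994) proves this for graphs without levels, and levels are supplied by attaching a step counter to the vertices.

By attaching counters, subdividing edges and prolonging paths, we may assume that each edge raises the level by one, that $v_0$ is the only vertex of level 0, and that all paths end at a level $T\ge1$, given in binary. A single path remains a single path.

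LEMMA 2. *From such a graph one can construct in polynomial time a circuit for a function $g$ satisfying (6), a rational $\varepsilon\in(0,\frac12)$, and a rational point $x^0$ with coordinates in $[-\frac12,\frac12]$. Two blocks of $n$ coordinates are designated as registers, and the following hold.*

(a) *If $|\nabla g|\le\varepsilon$ at a point, then one of its registers has all coordinates at least $\varepsilon$ in modulus, and their signs form a solution.*

(b) *If the graph is a single path, then $\nabla^2g\succeq\varepsilon I$ at all such points.*

(c) *If such a point lies in the component of $x^0$ in $\{g\le g(x^0)+\varepsilon\}$, then* (a) *holds for register $T\bmod2$, with the last vertex of the path through $v_0$.*

PROOF. We first work with unscaled variables $(t,x)$, where $t\in R$ and $x\in R^{2n}$ consists of registers 0 and 1. Let $\kappa$ be the distribution function of a sum of eight independent uniform variables on $[-\frac1{32},\frac1{32}]$. It is a rational combination of translates of $s_+^8$, and rises from 0 to 1 on $[-\frac14,\frac14]$.

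Let $v$ have level $i$. Write $v^-,v^+$ for its predecessor and successor, with $v$ itself standing for a missing one. Define $\gamma_v(t)\in R^{2n}$ by putting $v$ in register $i\bmod2$, and $v^-+\kappa(t-i)(v^+-v^-)$ in the other. Put

$$
\theta_v(t)=\kappa(t-i+\tfrac12)-\kappa(t-i-\tfrac12),
$$

with the first term replaced by 1 if $i=0$, and the second by 0 if $i=T$. With $\chi(y)=(1-4y)_+^8$ and $\bar x=(v_0,v_0)$, define

$$
\begin{aligned}
H(t,x)&=\sum_v\theta_v(t)\,\chi(|x-\gamma_v(t)|^2),\\
w(t,x)&=(-3-4t)_+^8+(4t-4T-1)_+^8+\sum_j\{(x_j-2)_+^8+(-x_j-2)_+^8\},\\
g(t,x)&=t+w(t,x)+(-\tfrac12-t)_+^8\,|x-\bar x|^2-(2t+4)H(t,x).
\end{aligned}
$$

Thus $g$ slopes toward small $t$, except in a narrow valley along each path, where it slopes the other way.

Call $v$ *active* at $(t,x)$ if its term in $H$ is positive. Its register is then within $\frac12$ of $v$, so at most one vertex of each level is active. Two levels $i,i+1$ can be active together only for $t\in(i+\frac14,i+\frac34)$. In that case the two vertices are joined by an edge. Conversely, for the two ends of an edge the curves coincide on this interval and the weights sum to one. Hence, if an active vertex $v$ is not a solution,

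$$
H=\chi(|x-\gamma(t)|^2) \tag{12}
$$

holds to first order at the point, with $\gamma=\gamma_v$. If no vertex is active, $H$ and $\nabla H$ vanish. For a single path, (12) holds everywhere with one curve $\gamma$.

*The circuit.* For each register, feed the numbers $\kappa(x_j)$ into the Boolean circuits, with AND replaced by multiplication and NOT by subtraction from one. All values stay in $[0,1]$. From the outputs compute the corresponding term of $H$, multiplied by the output which indicates a vertex of the correct parity. Multiply also by $\prod_j\kappa(4x_j^2-\frac12)$, taken over that register. This product vanishes unless all the input bits are exactly 0 or 1, and it equals one when the vertex is active. The two registers together give $H$ exactly. All intermediate values are moderate on a box of moderate size.

*Points with small gradient.* If $|x_j|\ge3$, then $\operatorname{sign}(x_j)\partial_jg\ge1$. Also $\partial_tg\le-1$ for $t\le-1$, and $\partial_tg\ge1$ for $t\ge T+1$. Suppose now that $|\nabla g|\le\varepsilon$, with $\varepsilon$ small, and that no active vertex is a solution.

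If $-1<t<-\frac12$, then $H=\chi(|x-\bar x|^2)$. Every term of $\partial_jg$ is zero or has the sign of $x_j-\bar x_j$. Therefore

$$
|\nabla_xg|\ge2\{(-\tfrac12-t)^8+2|\chi'|\}\,|x-\bar x|.
$$

This excludes $\frac14\le H\le\frac34$. If $H>\frac34$, then $\partial_tg\le-\frac12$. If $H<\frac14$, the inequality gives $|t+\frac12|\le C\varepsilon^{1/8}$, and then $\partial_tg\ge\frac14$. Each case is a contradiction.

If $t\ge-\frac12$ and no vertex is active, then $\partial_tg\ge1$. If a vertex is active, (12) gives

$$
\nabla_xg=-(4t+8)\chi'\,(x-\gamma),\qquad \partial_tg+\gamma'\cdot\nabla_xg=1+\partial_tw-2H. \tag{13}
$$

The vertex has level below $T$, so $\partial_tw=0$. The second equation gives $H=\frac12+O(\varepsilon)$, and the first then bounds $|\nabla_xg|$ below by an absolute constant. This is again a contradiction. Hence some active vertex is a solution, which proves (a).

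For a single path, (13) holds also when the last vertex is active. Since $\partial_tw\ge0$ there, it gives $H\ge\frac12-O(\varepsilon)$. It then gives $x=\gamma(t)+O(\varepsilon)$, and finally $\partial_tw=1+O(\varepsilon)$. So $t>T+\frac14$, where $\gamma$ is constant. The Hessian is

$$
\operatorname{diag}\big(\partial_t^2w,\ 64(2t+4)I\big)+O(\varepsilon),
$$

with $\partial_t^2w\ge1$. This proves (b).

For (c), take $x^0=(-\frac12,\bar x)$, where $g=-\frac72$. Wherever $H=0$ we have $g\ge-1$. The set $\{H>0\}$ is a disjoint union of open sets, one for each path. So the component of $x^0$ lies in the set belonging to the path through $v_0$. The only solution on that path is its last vertex.

Finally divide all variables by $2(T+3)$ and restrict to $[-2,2]^{2n+1}$. This multiplies gradients and Hessians by factors larger than one, and gives (6). Decrease $\varepsilon$ below $1/(4T+12)$. □

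The embedding of a path in a continuous problem goes back to Hirsch, Papadimitriou and Vavasis (1989). A valley running against a background slope is the idea of Hubáček and Yogev (2020), developed by Fearnley et al. (2022). Lemma 2 is a high-dimensional version of it, in which second derivatives are easy to control.

THEOREM 3. *Finding a stationary point of $L$ for regular data sets is CLS-hard.*

PROOF. Apply Theorem 2 to the function of Lemma 2. By part (a) of each, any answer yields two sign vectors of which at least one is a solution. Both can be tested. Now use (E1). □

THEOREM 4. *The single-path problem reduces in polynomial time to finding the maximum likelihood estimate for regular data sets on which $L$ has exactly one stationary point, a nondegenerate maximum. On these data sets EM converges to the estimate from every starting value. Under the assumption in* (E2), *no polynomial-time algorithm finds it.*

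PROOF. For a single path, parts (b) of Lemma 2 and Theorem 2 show that the stationary point is unique and nondegenerate. Convergence of EM is Corollary 1 of Wu (1983). The end of the path is recovered as in Theorem 3. □

THEOREM 5. *Given a regular data set and a starting value, it is PSPACE-hard to find a limit point of the EM sequence.*

PROOF. Use the data set of Theorem 3, with the starting value supplied by Theorem 2. Every limit point is stationary, by Theorem 2 of Wu (1983). By parts (a) and (c) of our Theorem 2 and of Lemma 2, finding it reveals the last vertex of the path through $v_0$. Now use (E3). □

These theorems are consistent with the known bounds on the time EM needs to make its steps small (Kunstner, Kumar and Schmidt, 2021). By (5), the log-likelihood varies extremely little along the valleys above. A point can nearly solve the likelihood equations and still be far, in total variation, from every solution.

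**3. Summary of results.** Each statement concerns the multivariate normal model with missing values, an unrestricted number of variables, rational data with compact upper level sets, and accuracy 1/4 in total variation.

(i) Finding any stationary point, whether a maximum or not, is CLS-hard. Unless every problem in CLS can be solved in polynomial time, no acceleration of EM finds one in polynomial time for all data.

(ii) Uniqueness of the stationary point guarantees that EM converges to the maximum likelihood estimate. Under the assumption in (E2), it does not make the estimate computable in polynomial time by any method.

(iii) Finding a limit point of EM from a specified starting value is PSPACE-hard.

(iv) Finding a global maximum is NP-hard.

(v) Three joint patterns of observation, together with rows in which a single variable is observed, suffice for (i)–(iv). The proofs are unchanged if the mean is known to be zero, as in Murray's example.

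(vi) These are worst-case statements. The data have polynomially many digits, the fitted covariance matrices are nearly singular, and the likelihoods are extremely flat in some directions. Nothing is claimed for a fixed number of variables or for typical samples from the model. We have not determined whether, under unimodality, it is also hard to come within a constant of the maximum value of $L$.
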